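# A Topological Dichotomy for the Causal Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological causal hierarchy theorem of Ibeling and Icard says that experiments determine all counterfactuals only on a meager set. This paper characterizes exactly what experiments do determine generically. We allow any locally finite influence graph on countably many finite-valued variables, with arbitrary confounding, feedback, and infinite pasts. The answer depends on the *hubs* of the graph, the variables that are parents of all but finitely many others. On one dense $G_\delta$ set, the identified quantities are precisely those fixed by counterfactuals that assign no conflicting values to a hub. Every other quantity is identified only on a nowhere dense set. For a temporal order this strengthens the hierarchy theorem: generically, no quantity is identified unless it is identified everywhere. In general it gives a dichotomy. Collapse of the hierarchy is nowhere dense if some hub has a child, and comeager otherwise. The hierarchy theorem thus extends to finite models with feedback, and is reversed for time series of bounded lag.

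## 1 Introduction and Motivation

An experiment shows how a population responds to one intervention. Questions of explanation and attribution concern how the same individual would respond to several, and even unlimited experimentation may leave them open. For finite acyclic diagrams there are complete criteria for deciding whether a counterfactual probability is determined by experiments in *every* model [13, 5]. When such a criterion fails, it remains to ask whether it fails in typical models or only in exceptional ones.

Hierarchy theorems address this question. Say that the causal hierarchy *collapses* when the experimental (Level 2) facts determine all the counterfactual (Level 3) facts. Bareinboim et al. [2] proved that collapse has measure zero for finite models. Ibeling and Icard [9, Thm. 3] proved that it is meager in the weak topology, for well-founded models on countably many binary variables. Their topology has an empirical meaning, since its open sets are the statistically verifiable hypotheses [7, 9]. Later work has established the topological typicality of faithfulness [3] and measured the gap between levels by description length [6].

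Two questions remain. First, failure of collapse means only that *some* counterfactual is undetermined. The probabilities of causation are shown in [9] to be witnesses, but which quantities are generically undetermined in general? Second, does the theorem depend on the class of models? The conclusion of [9] proposes studying classes defined by causal assumptions, and anticipates similar theorems without recursiveness or well-foundedness.

We answer both questions for every class defined by a locally finite influence graph. Call a variable a *hub* if all but finitely many variables are its children. In the criteria of [13, 5], the obstruction to identification is a variable that receives conflicting values. We show that, generically, *only conflicts at hubs are obstructions* (Theorem 1). For a finite graph or a temporal order every variable is a hub. There the set on which *any* quantity beyond Level 2 is identified is meager (Corollary 1), whereas [9] concerns the set on which *all* of them are.

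The same result gives the exact scope of the hierarchy theorem (Theorem 2). Relative to a graph, it holds if and only if some hub has a child, and otherwise collapse is *comeager*. Thus it holds for all finite cyclic graphs. It fails for the chain $V_1\to V_2\to\cdots$, and for every graph that respects a two-sided time order. Fixing a graph or order is important here: we show that with infinitely many variables the unrestricted space of [9] is meager in itself (Proposition 2).

For finitely many variables our argument reduces to linear algebra on a simplex. The infinite case rests on two constructions. One stores an individual's response type in remote variables, pushing to an extreme the observation that covariates narrow counterfactual bounds [11]. The other recombines individuals across the values of a hub. It uses the classical gluing of measures along a common marginal [15], and has a forerunner in [9, Lem. 2].

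Models are defined in §2. In §3 we introduce hubs and the level of the hierarchy that they determine, and §4 supplies the topology. The main theorems are proved in §5. Full proofs of all supporting results are in the appendices.

## 2 Structural Causal Models

We describe a model by its distribution over deterministic mechanisms, as in [1] and the standard form of [9].

**Notation.** Let $\mathbf V$ be a nonempty countable set of variables. Each $V\in\mathbf V$ has a finite range $\chi_V$ containing distinct values $0$ and $1$, and $\chi_{\mathbf S}=\prod_{V\in\mathbf S}\chi_V$. Products carry the product topology. We write $\mathfrak P(\vartheta)$ for the Borel probability measures on a space $\vartheta$, and $\mu(q)$ for $\int q\,d\mu$. Fix nonempty finite sets $\mathbf B_1\subseteq\mathbf B_2\subseteq\cdots$ with union $\mathbf V$, all equal to $\mathbf V$ if $\mathbf V$ is finite.

### 2.1 Mechanisms and Interventions

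A *graph* $G$ is a directed graph on $\mathbf V$, without self-loops, in which every parent set $\mathbf{Pa}(V)$ is finite. An edge permits influence without requiring it. Cycles and infinite backward paths are allowed, and $G$ is *well-founded* if it has neither. For finite $\mathbf B$, let $\mathbf B^+$ consist of $\mathbf B$ and the parents of its members.

A *system* is a family $f=(f_V)_V$ of mechanisms $f_V:\chi_{\mathbf{Pa}(V)}\to\chi_V$. We write $f_V(\mathbf v)$ for any valuation $\mathbf v$ that covers $\mathbf{Pa}(V)$. The systems form a countable product $\overline{\mathsf F}$ of finite sets.

**Definition 1.** Let $A$ be the set of *interventions* $\alpha=(\mathbf W:=\mathbf w)$ with $\mathbf W$ finite, possibly empty. A valuation $\mathbf v\in\chi_{\mathbf V}$ *solves* $f$ under $\alpha$ if it extends $\mathbf w$ and $f_V(\mathbf v)=v_V$ for all $V\notin\mathbf W$. The system $f$ is a *unit* if it has exactly one solution $\mathbf V_\alpha(f)$ under every $\alpha$. The set of units is $\mathsf F$.

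We write $V_\alpha$ and $\mathbf S_\alpha$ for coordinates of $\mathbf V_\alpha$. If $G$ is well-founded, every system is a unit, by induction along $G$. Unique solvability under interventions is a standard requirement for models with feedback [8, 4].

### 2.2 Models and Types

**Definition 2.** A *model* over $G$ is a measure $\mu\in\mathfrak P(\mathsf F)$. For finite $\mathbf B$, the *$\mathbf B$-type* of a unit $f$ is $(f_V)_{V\in\mathbf B}$. Let $\mathsf F_{\mathbf B}$ be the finite set of $\mathbf B$-types of units, and let $\mu_{\mathbf B}$ be the law of the $\mathbf B$-type under $\mu$.

In a structural causal model each exogenous value selects a unit, and $\mu$ is the law of that unit. As in [9], no independence is imposed, so confounding is arbitrary.

**Lemma 1.**

(a) $\mathsf F$ is Polish, and $f\mapsto(\mathbf V_\alpha(f))_{\alpha\in A}$ is a topological embedding of $\mathsf F$ in $(\chi_{\mathbf V})^A$.

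(b) Let $f$ be a unit and $\mathbf S$ finite. For any fixed values outside $\mathbf S$, the equations $f_V(\mathbf v)=v_V$, $V\in\mathbf S$, have exactly one solution.

(c) Extending any $t\in\mathsf F_{\mathbf B}$ by constant mechanisms outside $\mathbf B$ gives a unit.

## 3 The Causal Hierarchy

By Lemma 1(a), a model carries the same information as its counterfactual distribution. The upper two levels of the hierarchy over $G$ are therefore

$$\mathfrak S_3^G=\mathfrak P(\mathsf F),\qquad \mathfrak S_2^G=\varpi_2(\mathfrak S_3^G),\qquad\text{where }\ \varpi_2(\mu)=(\text{law of }\mathbf V_\alpha\text{ under }\mu)_{\alpha\in A}.$$

### 3.1 Identification and Collapse

**Definition 3.** A *query* is a bounded continuous function $q:\mathsf F\to\mathbb R$. It is *identified at* $m\in\mathfrak S_2^G$ if $\mu(q)$ is constant on the fiber $\varpi_2^{-1}(m)$. The *collapse set* $\mathfrak C_2^G$ consists of the points whose fiber is a singleton.

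A *counterfactual event* is a finite Boolean combination of statements $V_\alpha=c$. Its indicator is a query, by Lemma 1(a).

A *conjunction* is a finite list of conditions $f_V(\mathbf p)=c$, regarded also as the event that they all hold. Such a condition *assigns* $\mathbf p$ to $\mathbf{Pa}(V)$ and $c$ to $V$. The conjunction is *consistent* if it assigns no variable two different values. For $\mathbf v\in\chi_{\mathbf V}$ and finite $\mathbf S$, define the *pattern*

$$s^{\mathbf v}_{\mathbf S}(f)=\big(\mathbb 1[f_V(\mathbf v)=v_V]\big)_{V\in\mathbf S}.$$

It depends only on the $\mathbf S$-type of $f$ and on the restriction of $\mathbf v$ to $\mathbf S^+$. The following description of Level 2 is essentially known for finite acyclic graphs (see [14] and [5, Thm. 4]).

**Lemma 2.**

(a) The law of each pattern under $\mu$ is a fixed linear function of finitely many probabilities $\mu(\mathbf Y_\alpha=\mathbf y)$ with $\mathbf Y$ finite.

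(b) Two models lie in the same fiber iff they give every pattern the same law, iff they agree on every consistent conjunction.

### 3.2 Hubs

We now define a level that lies between Levels 2 and 3.

**Definition 4.** A variable is a *hub* if all but finitely many variables are its children. A conjunction is *hub-consistent* if it assigns no hub two different values. Write $\mu\sim\nu$ if $\mu$ and $\nu$ agree on all hub-consistent conjunctions. A query $q$ is *hub-reducible* if $\mu\sim\nu$ implies $\mu(q)=\nu(q)$.

By Lemma 2(b), each $\sim$-class is contained in a fiber. If every variable is a hub, the classes are the fibers. If there are no hubs, the classes are singletons.

Hub-reducibility has a concrete test. For finite $\mathbf B$, let $\mathbf H_{\mathbf B}$ be the set of hubs in $\mathbf B^+$. For $\mathbf h\in\chi_{\mathbf H_{\mathbf B}}$, the *$\mathbf h$-profile* of a type $t\in\mathsf F_{\mathbf B}$, and of any unit of that type, is

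$$\sigma^{\mathbf h}(t)=\big(s^{\mathbf b}_{\mathbf B}(t):\ \mathbf b\in\chi_{\mathbf B^+}\text{ extends }\mathbf h\big).$$

Let $L_{\mathbf B}$ be the linear map that sends a signed measure on $\mathsf F_{\mathbf B}$ to the list of its pushforwards under the maps $\sigma^{\mathbf h}$. If $\mathbf H_{\mathbf B}$ is empty, there is one, empty, $\mathbf h$. In every case $L_{\mathbf B}\rho$ determines the total mass of $\rho$.

**Lemma 3.**

(a) The probabilities that $\mu$ and $\nu$ give to a hub-consistent conjunction about mechanisms in $\mathbf B$ differ by at most $\|L_{\mathbf B}\mu_{\mathbf B}-L_{\mathbf B}\nu_{\mathbf B}\|_1$.

(b) If $\mu\sim\nu$, then $L_{\mathbf B}\mu_{\mathbf B}=L_{\mathbf B}\nu_{\mathbf B}$.

(c) A query that depends only on the $\mathbf B$-type is hub-reducible iff it lies in the row space of $L_{\mathbf B}$.

In a well-founded graph every variable has finitely many ancestors, by König's lemma. There the finite test in (c) applies to every counterfactual event.

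### 3.3 Probabilities of Causation

Fix variables $X\ne Y$ and values $x\ne x'$ and $y\ne y'$. The *probability of necessity and sufficiency* (PNS) [12] is the query given by the event $\{Y_{X:=x}=y,\ Y_{X:=x'}=y'\}$. Its status can be read from the graph. Paths below have distinct vertices and include their endpoints.

**Proposition 1.** If some directed path from $X$ to $Y$ contains a hub other than $Y$, then PNS is not hub-reducible. If $G$ is acyclic, $Y$ is binary, and there is no such path, then PNS is hub-reducible.

## 4 The Weak Topology

Give $\mathfrak S_3^G$ the topology of weak convergence. Give $\mathfrak S_2^G\subseteq\mathfrak P(\chi_{\mathbf V})^A$ the topology induced by the product of the weak topologies. The latter is metrizable, and convergence in it means convergence of every probability $\mu(\mathbf Y_\alpha=\mathbf y)$ with $\mathbf Y$ finite. These are the topologies used in [9].

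**Fact 1.** The space $\mathfrak S_3^G$ is Polish, and $\mu^k\to\mu$ iff $\mu^k_{\mathbf B}\to\mu_{\mathbf B}$ for all finite $\mathbf B$. The map $\varpi_2$ is continuous.

### 4.1 Generic Sets

We use a notion of typicality that holds at both levels at once.

**Definition 5.** A subset of $\mathfrak S_2^G$ is *thick* if it is open and its preimage in $\mathfrak S_3^G$ is dense. A countable intersection of thick sets is *generic*.

By the Baire category theorem, the preimage of a generic set is a dense $G_\delta$. Since $\varpi_2$ is a continuous surjection, the generic set is itself a dense $G_\delta$. Similarly, a set disjoint from a thick set is nowhere dense, and so is its preimage.

### 4.2 The Unrestricted Space

For infinitely many binary variables, the space $\mathfrak S_2$ of [9] consists of the Level 2 projections of all atomless models over all well-founded graphs. It is the countable union of the sets $\mathfrak S_2^X$ arising from graphs in which $X$ has no parents.

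**Proposition 2.** Let $\mathbf V$ be infinite, with binary ranges. Fix $X\in\mathbf V$, a counterfactual event $\varphi$, and $\varepsilon>0$. There is a dense open subset of $\mathfrak S_2$, disjoint from $\mathfrak S_2^X$, at each point of which all compatible well-founded models agree on the probability of $\varphi$ to within $\varepsilon$. In particular, $\mathfrak S_2$ is meager in itself.

Every subset of this space is therefore meager. The informative form of the infinite hierarchy theorem is the one relative to a fixed temporal order, which [9] also considers. In our terms, a temporal order is the graph on $V_1,V_2,\dots$ with $V_i\to V_j$ whenever $i<j$.

## 5 Collapse is Nowhere Dense or Comeager

An example shows why hubs matter.

**Example 1.** Take binary variables $X,Y,T_1,T_2,\dots$ with the single edge $X\to Y$. Modify any model so that $T_i$ and $T_{i+1}$ record the two responses $f_Y(0)$ and $f_Y(1)$. For large $i$ this is a small change in the weak topology. The experiment $X:=0$ now shows that $Y=T_i$, and the experiment $X:=1$ shows that $Y=T_{i+1}$. Since $X$ cannot affect either record, the joint law of the responses is identified. If we add all the edges $X\to T_j$, then $X$ becomes a hub and this inference is no longer available.

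In general, fix a finite set $\mathbf B$. Its *buffer* $\mathbf M$ consists of the variables outside $\mathbf B$ that lie in $\mathbf B^+$ or fail to be a child of some member of $\mathbf H_{\mathbf B}$. The buffer is finite. Every variable in the remainder $\mathbf R=\mathbf V\setminus(\mathbf B\cup\mathbf M)$ has all of $\mathbf H_{\mathbf B}$ among its parents. Let $Z$ be the event that every mechanism in $\mathbf M$ is constantly $0$.

**Definition 6.** A model $\nu$ is *$\mathbf B$-good* if $\nu(Z)>0$ and $L_{\mathbf B}\big(\nu(\cdot\mid Z)_{\mathbf B}\big)=L_{\mathbf B}\rho$ for some strictly positive $\rho\in\mathfrak P(\mathsf F_{\mathbf B})$.

The first of our two main lemmas shows that an open condition at Level 2 can force goodness and nearly fix the laws of the profiles.

**Lemma 4 (Tagging).** Let $\rho\in\mathfrak P(\mathsf F_{\mathbf B})$ be strictly positive and let $\varepsilon>0$. There are a model $\mu^*$ with $\mu^*_{\mathbf B}=\rho$ and an open neighborhood $O$ of $\varpi_2(\mu^*)$ such that every $\nu\in\varpi_2^{-1}(O)$ is $\mathbf B$-good and satisfies $\|L_{\mathbf B}\nu_{\mathbf B}-L_{\mathbf B}\rho\|_1<\varepsilon$.

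*Proof sketch (full proof in Appendix D).* Set the buffer to zero. For each non-hub $X\in\mathbf B^+$, record the $\mathbf B$-type in remote non-children of $X$. Two valuations that differ only at $X$ see the same record. Changing one non-hub at a time then links all the patterns in a profile.

The second shows that, in the fiber of a good model, the law of the $\mathbf B$-type can move in every direction that preserves the laws of the profiles.

**Lemma 5 (Splicing).** Let $\nu$ be $\mathbf B$-good. There are models $K_t$, $t\in\mathsf F_{\mathbf B}$, with $K_t$ concentrated on units of type $t$, such that for every $\eta\in\ker L_{\mathbf B}$ the fiber of $\nu$ contains models $\nu_0,\nu_1$ with

$$\nu_1-\nu_0=\theta\sum_t\eta(t)K_t\qquad\text{for some }\theta>0.$$

*Proof sketch (full proof in Appendix D).* Given $t$, draw for each $\mathbf h$ a unit from $\nu(\cdot\mid Z)$ with the same $\mathbf h$-profile as $t$. Use $t$ on $\mathbf B$ and zero on the buffer. On $\mathbf R$, use the unit indexed by the current values of the hubs. Each pattern then involves only one of the drawn units.

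We can now determine what is generically identified.

**Theorem 1 (Generic Identification).** For every graph $G$ there is a generic set $\mathfrak G\subseteq\mathfrak S_2^G$ such that:

(a) the fiber over each point of $\mathfrak G$ is a single $\sim$-class;

(b) at each point of $\mathfrak G$, the identified queries are exactly the hub-reducible ones.

Moreover:

(c) each query that is not hub-reducible is unidentified throughout a thick set, and so is identified only on a nowhere dense set. If $\mathbf V$ is finite, one thick set serves for all such queries.

*Proof.* Let $\mathfrak O_n$ be the union of all open sets $O\subseteq\mathfrak S_2^G$ such that every member of $\varpi_2^{-1}(O)$ is $\mathbf B_n$-good and any two members satisfy

$$\|L_{\mathbf B_n}\nu_{\mathbf B_n}-L_{\mathbf B_n}\nu'_{\mathbf B_n}\|_1<1/n.\tag{1}$$

Put $\mathfrak U_k=\bigcup_{n\ge k}\mathfrak O_n$ and $\mathfrak G=\bigcap_k\mathfrak U_k$.

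Given a model $\mu$, let $\rho_n$ be the mixture of $\mu_{\mathbf B_n}$ and the uniform law on $\mathsf F_{\mathbf B_n}$, with weight $1/n$ on the latter. Lemma 4, with $\varepsilon=1/(2n)$, gives a model $\mu^n$ with $\mu^n_{\mathbf B_n}=\rho_n$ and $\varpi_2(\mu^n)\in\mathfrak O_n$. By Fact 1, $\mu^n\to\mu$. Hence each $\mathfrak U_k$ is thick, and $\mathfrak G$ is generic.

For (a), two models over a point of $\mathfrak G$ satisfy (1) for infinitely many $n$. By Lemma 3(a) they agree on every hub-consistent conjunction. Conversely, each $\sim$-class lies in a single fiber.

For (c), choose $\mu\sim\mu'$ with $\Delta=\mu(q)-\mu'(q)>0$. Let $o_n(f)$ be the supremum minus the infimum of $q$ over the units with the same $\mathbf B_n$-type as $f$. These functions are uniformly bounded, and they tend to $0$ pointwise because $q$ is continuous. So there is $k$ such that

$$\mu(o_n)+\mu'(o_n)<\Delta\qquad\text{for all }n\ge k.$$

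If $\mathbf V$ is finite, then $o_n=0$ and we may take $k=1$.

Let $m\in\mathfrak O_n$ with $n\ge k$, and take any $\nu$ over $m$. It is $\mathbf B_n$-good. By Lemma 3(b), we may apply Lemma 5 with $\eta=\mu_{\mathbf B_n}-\mu'_{\mathbf B_n}$. Since $K_t$ is concentrated on type $t$,

$$\Big|\sum_t\mu_{\mathbf B_n}(t)K_t(q)-\mu(q)\Big|\le\mu(o_n),$$

and likewise for $\mu'$. Therefore

$$\nu_1(q)-\nu_0(q)\ \ge\ \theta\big(\Delta-\mu(o_n)-\mu'(o_n)\big)>0.$$

Thus $q$ is unidentified throughout $\mathfrak U_k$. As $\mathfrak G\subseteq\mathfrak U_k$, this and (a) give (b). ∎

**Theorem 2 (Topological Dichotomy).** If some hub of $G$ has a child, then $\mathfrak C_2^G$ is nowhere dense in $\mathfrak S_2^G$. Otherwise $\mathfrak C_2^G$ contains a dense $G_\delta$. In each case the same holds for its preimage in the Polish space $\mathfrak S_3^G$.

*Proof.* Suppose a hub $X$ has a child $Y$. By Proposition 1, PNS for this pair is not hub-reducible. By Theorem 1(c), $\mathfrak C_2^G$ is disjoint from a thick set.

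Suppose no hub has a child. If $\mathbf V$ is finite, there are no edges, and the observational law determines the model. If $\mathbf V$ is infinite, there are no hubs. Then $\sim$ is equality, and $\mathfrak G\subseteq\mathfrak C_2^G$ by Theorem 1(a). ∎

| Graph | Hubs | Collapse set |
|---|---|---|
| Any finite graph with an edge, cyclic or not | all variables | nowhere dense |
| A temporal order | all variables | nowhere dense |
| The chain $V_1\to V_2\to\cdots$, or any infinite time series of bounded lag | none | comeager |
| That chain with a common parent $X$ of all the $V_i$ | $X$ | nowhere dense |
| Any graph on $(V_i)_{i\in\mathbb Z}$ whose edges point forward | none | comeager |

When every variable is a hub, the hub-reducible queries are those identified everywhere. Theorem 1 then gives the following strong form of the hierarchy theorem.

**Corollary 1.** Let $G$ be finite or a temporal order. The set of points at which *some* query is identified, other than the queries identified everywhere, is meager. If $G$ is finite, this set is nowhere dense.

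Combining Theorem 1 with Proposition 1 settles the case of PNS.

**Corollary 2.** Let $G$ be acyclic and $Y$ binary. If some directed path from $X$ to $Y$ contains a hub other than $Y$, then PNS is identified only on a nowhere dense set. Otherwise it is identified on a dense $G_\delta$.

**Remark 1.** These results contain [9, Thm. 3]. For finite $\mathbf V$, the collapse set of [9] lies in the union of the sets $\mathfrak C_2^G$ over the finitely many total orders $G$. With at least two variables each of these is nowhere dense, and hence so is their union. For infinite $\mathbf V$, the unrestricted statement follows from Proposition 2.

The statement for a fixed order also follows, although [9] admits only atomless models when $\mathbf V$ is infinite. In that case $\mathfrak G$ can be chosen so that every model over it is atomless (Appendix D). Theorem 1(a) and (b) therefore hold unchanged in the atomless class, as do Theorem 2 and the corollaries with "meager" in place of "nowhere dense."

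**Remark 2.** Comeager collapse does not make exact collapse verifiable. Suppose $\mu\ne\mu'$ share a fiber. Then so do $(1-\delta)\nu+\delta\mu$ and $(1-\delta)\nu+\delta\mu'$, for every model $\nu$ and every $0<\delta<1$. Letting $\delta\to0$ shows that $\mathfrak C_2^G$ has empty interior. What holds on open sets is approximate identification. By (1), for every $\varepsilon>0$, the probability of any given hub-consistent conjunction is determined to within $\varepsilon$ on a dense open set.

## 6 Conclusion

For every locally finite influence graph, we described the generic fiber of the projection from counterfactuals to experiments. Each query is identified either on a dense $G_\delta$ or only on a nowhere dense set, and the hubs decide which. Cycles and infinite pasts do not alter this criterion.

These are statements about category. We do not claim that collapse is probable under a natural prior on time series models. Rather, Theorem 2 shows that on graphs without hubs the weak topology cannot support the view that collapse is exceptional.

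Two extensions remain open. One is to impose independence on the exogenous variables, which our constructions need not preserve. The other is to allow infinite ranges. Example 1 suggests that a similar reversal occurs there with finitely many variables, since the $T_i$ can be read as the digits of one continuous covariate.

# Appendices

We use three standard results [10, Thms. 3.11, 17.23, 17.20]. A subspace of a Polish space is Polish iff it is a $G_\delta$. If $\vartheta$ is Polish, so is $\mathfrak P(\vartheta)$. Finally, $\mu^k\to\mu$ weakly iff $\liminf_k\mu^k(O)\ge\mu(O)$ for every open set $O$ (the portmanteau theorem).

## A Proofs from §2

*Proof of Lemma 1.* (a) Fix $\alpha$, $V$ and $c\in\chi_V$. Consider the pairs $(f,\mathbf v)$ such that $\mathbf v$ solves $f$ under $\alpha$ and $v_V=c$. Because parent sets are finite, they form a closed subset of the compact space $\overline{\mathsf F}\times\chi_{\mathbf V}$. Its projection $C_{\alpha,V,c}\subseteq\overline{\mathsf F}$ is therefore closed.

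A system is a unit iff, for every $\alpha$ and $V$, it belongs to exactly one of the finitely many sets $C_{\alpha,V,c}$. This is a countable intersection of $G_\delta$ conditions, so $\mathsf F$ is Polish. For fixed $\alpha$ and $V$, these sets partition $\mathsf F$ into finitely many relatively closed, hence relatively open, pieces. So $V_\alpha$ is continuous. The map in (a) is injective with continuous inverse because $f_V(\mathbf p)=V_{\mathbf{Pa}(V):=\mathbf p}(f)$.

(b) Let $\alpha$ set $\mathbf S^+\setminus\mathbf S$ to the given values. Then $\mathbf S_\alpha(f)$ solves the equations for $\mathbf S$. Let $\mathbf s$ be any solution, and let $\beta$ extend $\alpha$ by $\mathbf S:=\mathbf s$. The valuation $\mathbf V_\beta(f)$ also solves $f$ under $\alpha$. It thus equals $\mathbf V_\alpha(f)$, and $\mathbf s=\mathbf S_\alpha(f)$.

(c) Under $\mathbf W:=\mathbf w$, every value outside $\mathbf B\setminus\mathbf W$ is prescribed by the intervention or by a constant mechanism. Apply (b) to a unit of type $t$, with $\mathbf S=\mathbf B\setminus\mathbf W$. ∎

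## B Proofs from §3

Let $\tau_nf$ agree with the unit $f$ on $\mathbf B_n$ and have constant mechanisms $0$ elsewhere. By Lemma 1(c) it is a unit, and $\tau_nf\to f$. Bounded convergence gives

$$\mu(q\circ\tau_n)\to\mu(q)\qquad\text{for every model }\mu\text{ and query }q.\tag{2}$$

Write $E(\mathbf v,\mathbf S)$ for the event that all entries of $s^{\mathbf v}_{\mathbf S}$ equal $1$. These events are exactly the consistent conjunctions.

*Proof of Lemma 2.* Let $\alpha$ set $\mathbf S^+\setminus\mathbf S$ according to $\mathbf v$. By Lemma 1(b), $E(\mathbf v,\mathbf S)$ is the event that $\mathbf S_\alpha$ agrees with $\mathbf v$. By inclusion–exclusion, the law of $s^{\mathbf v}_{\mathbf S}$ and the probabilities of the events $E(\mathbf v,\mathbf S')$, $\mathbf S'\subseteq\mathbf S$, are linear functions of each other. This proves (a). For (b), it remains to show that models $\mu,\nu$ that agree on consistent conjunctions lie in the same fiber.

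Fix $\alpha=(\mathbf W:=\mathbf w)$ and take $n$ with $\mathbf W\subseteq\mathbf B_n$. Then $\mathbf V_\alpha(\tau_nf)=\mathbf v$ iff $\mathbf v$ extends $\mathbf w$, $\mathbf v$ vanishes outside $\mathbf B_n$, and $f\in E(\mathbf v,\mathbf B_n\setminus\mathbf W)$. So $\mathbf V_\alpha\circ\tau_n$ has the same law under $\mu$ and $\nu$. By (2), so does $\mathbf V_\alpha$. ∎

*Proof of Lemma 3.* The entries of $\sigma^{\mathbf h}$ are the indicators of those conditions $f_V(\mathbf p)=c$, with $V\in\mathbf B$, whose assignments to hubs agree with $\mathbf h$. Hence the hub-consistent conjunctions about $\mathbf B$ are exactly the events that specified entries of a single profile all equal $1$. This gives (a). By inclusion–exclusion, their indicators span the row space of $L_{\mathbf B}$. This gives (b) and the "if" direction of (c).

Suppose $q$ is outside the row space. Choose $\eta\in\ker L_{\mathbf B}$ with $\sum_t\eta(t)q(t)\ne0$. Let $\rho$ be uniform on $\mathsf F_{\mathbf B}$. Since $\eta$ has total mass zero, $\rho+\delta\eta$ is a probability measure for small $\delta>0$. Turn $\rho$ and $\rho+\delta\eta$ into models by extending each type with zero mechanisms. A condition on a mechanism outside $\mathbf B$ is then surely true in both models or surely false in both. So the two models are $\sim$-equivalent, and they disagree on $q$. ∎

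*Proof of Proposition 1.* Let $X=W_0\to\cdots\to W_r=Y$ be a path on which $W_j$ is a hub, with $j<r$. Choose distinct values $a_i,a_i'$ of each $W_i$, with $(a_0,a'_0)=(x,x')$ and $(a_r,a'_r)=(y,y')$. The *copy* mechanism for $W_i$ returns $a_i$ if $W_{i-1}=a_{i-1}$, and $a_i'$ otherwise. The *flip* mechanism exchanges these two outputs.

Give $X$ and all variables off the path the constant mechanism $0$. Let every other $W_i$ except $W_{j+1}$ copy. In the model $\mu$, let $W_{j+1}$ copy or flip with equal probability. In the model $\mu'$, let it be constantly $a_{j+1}$ or constantly $a'_{j+1}$ with equal probability. All four systems are units, since they use only the edges of the path.

A hub-consistent conjunction evaluates the mechanism of $W_{j+1}$ at no more than one value of $W_j$. At any one value, the output is uniform on $\{a_{j+1},a'_{j+1}\}$ in both models. So $\mu\sim\mu'$. But PNS is $1/2$ in $\mu$ and $0$ in $\mu'$.

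For the second claim, let $q$ be the indicator of the PNS event. By (2), it suffices to show that $q\circ\tau_n$ is hub-reducible whenever $X,Y\in\mathbf B_n$. Let $\mathbf S$ consist of $Y$ and those of its ancestors that lie in $\mathbf B_n\setminus\{X\}$. Each parent of a member of $\mathbf S$ lies in $\mathbf S\cup\{X\}$ or outside $\mathbf B_n$. By Lemma 1(b), $q\circ\tau_n$ is therefore the sum of the indicators of the conjunctions

$$E(\mathbf v,\mathbf S)\cap E(\mathbf v',\mathbf S),\tag{3}$$

where $\mathbf v,\mathbf v'$ vanish outside $\mathbf S\cup\{X\}$, $(v_X,v_Y)=(x,y)$, and $(v'_X,v'_Y)=(x',y')$.

Suppose (3) is nonempty. Induction along the finite acyclic graph on $\mathbf S$ shows that $\mathbf v$ and $\mathbf v'$ differ only at $X$ and its descendants. The conjunction assigns values only to $Y$ and its ancestors. So any variable other than $Y$ that receives two values lies on a directed path from $X$ to $Y$, and is not a hub.

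By acyclicity, $Y$ is a parent of no member of $\mathbf S$. It thus receives values only from the conditions $f_Y(\mathbf v)=y$ and $f_Y(\mathbf v')=y'$. Since $Y$ is binary, the second condition is the negation of $f_Y(\mathbf v')=y$. The indicator of (3) is therefore a difference of indicators of two hub-consistent conjunctions. ∎

## C Proofs from §4

*Proof of Fact 1.* By Lemma 1(a), $\mathfrak P(\mathsf F)$ is Polish and each $\mathbf V_\alpha$ is continuous. Hence $\varpi_2$ is continuous. By the portmanteau theorem, weak convergence of measures on $\mathsf F$ is unchanged when they are regarded as measures on a Polish space in which $\mathsf F$ is embedded. In $\overline{\mathsf F}$ it is convergence on cylinders, which is the stated condition. In $(\chi_{\mathbf V})^A$ it is weak convergence of counterfactual distributions, as in [9]. ∎

*Proof of Proposition 2.* Take a basic open set $O\subseteq\mathfrak S_2$, given by conditions on finitely many interventional probabilities of cylinders. Let $\mu$ be a well-founded model that projects into $O$. It suffices to find a point of $O$ with a neighborhood that has both required properties.

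In the graph of $\mu$, choose a finite set $\mathbf B=\mathbf B^+$ that contains $X$ and all variables mentioned in $\varphi$ or in the conditions defining $O$. Outside $\mathbf B$, choose distinct variables $W$ and $\mathbf T=(T_t)_{t\in\mathsf F_{\mathbf B}}$. Let $\mathbf e_t$ be the value of $\mathbf T$ with a single $1$, in position $t$.

Define a model $\mu^*$ over a new graph as follows. Draw $t$ from $\mu_{\mathbf B}$. The variables $W$ and $\mathbf T$ have no parents and take the values $0$ and $\mathbf e_t$. Each $V\in\mathbf B$ follows $t_V$ when $W=0$, and equals the parity of $\mathbf T$ when $W=1$. All other variables are independent fair coins without parents. This model is well-founded and atomless, and it projects into $O$.

Let $\nu^k$ be models, over any well-founded graphs, whose projections converge to that of $\mu^*$. For large $k$ and every $t$, the law of each $V\in\mathbf B$ under $(W,\mathbf T):=(1,\mathbf 0)$ differs from its law under $(W,\mathbf T):=(1,\mathbf e_t)$. So each $T_t$ is an ancestor of each member of $\mathbf B$ in the graph of $\nu^k$. In particular, $X$ has a parent. By acyclicity, no member of $\mathbf B$ is an ancestor of any $T_t$. Hence $\mathbf T_\alpha$ equals the observational value $\mathbf T$ for every intervention $\alpha$ on a subset of $\mathbf B$.

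For such $\alpha$, consider the event that $\mathbf T_\alpha=\mathbf e_t$ while $\mathbf B_\alpha$ is not the solution of $t$ under $\alpha$. It concerns a single intervention and is null under $\mu^*$, so its $\nu^k$-probability tends to $0$. Also $\nu^k(\mathbf T=\mathbf e_t)\to\mu_{\mathbf B}(t)$. A union bound over the finitely many $\alpha$ and $t$ gives $\nu^k(\varphi)\to\mu(\varphi)$. Since the sequence was arbitrary and $\mathfrak S_2$ is metrizable, the required neighborhood exists.

Each $\mathfrak S_2^X$ is therefore nowhere dense, and their countable union $\mathfrak S_2$ is meager. ∎

## D Proofs from §5

In the next two proofs, write $L=L_{\mathbf B}$ and $\mathbf H=\mathbf H_{\mathbf B}$.

*Full proof of Lemma 4.* Let $\mathbf N=\mathbf B^+\setminus\mathbf H$. Each $X\in\mathbf N$ has infinitely many non-children, and $\mathbf B\cup\mathbf M$ is finite. So we can choose distinct *tags*

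$$T_{X,t}\in\mathbf R\qquad(X\in\mathbf N,\ t\in\mathsf F_{\mathbf B})$$

such that $T_{X,t}$ is not a child of $X$. Let $\mathbf T$ be the finite set of tags. Let $f^t$ extend $t$ by the constant $1$ at the tags $T_{X,t}$, $X\in\mathbf N$, and by the constant $0$ everywhere else. It is a unit by Lemma 1(c). Let $\mu^*$ give probability $\rho(t)$ to $f^t$.

Take any sequence of models with $\varpi_2(\nu^k)\to\varpi_2(\mu^*)$. Since $\mathfrak S_2^G$ is metrizable, it suffices to show that $L\nu^k_{\mathbf B}\to L\rho$ and that $\nu^k$ is $\mathbf B$-good for all large $k$. By Lemma 2(a), the law of every pattern under $\nu^k$ converges to its law under $\mu^*$.

We first show that $L\nu^k_{\mathbf B}\to L\rho$. If $\mathbf N$ is empty, each profile is a single pattern and this is immediate. Otherwise, for $\mathbf b\in\chi_{\mathbf B^+}$, let $\bar{\mathbf b}\in\chi_{\mathbf V}$ be its extension by zeros, and put

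$$D(\mathbf b,t)=\big\{f:\ s^{\bar{\mathbf b}}_{\mathbf B\cup\mathbf T}(f)=s^{\bar{\mathbf b}}_{\mathbf B\cup\mathbf T}(f^t)\big\}.$$

The valuation $\bar{\mathbf b}$ vanishes on $\mathbf T$. So for $f\in D(\mathbf b,t)$, $X\in\mathbf N$ and $u\in\mathsf F_{\mathbf B}$,

$$f_{T_{X,u}}(\bar{\mathbf b})\ne0\iff u=t.\tag{4}$$

For fixed $\mathbf b$ the events $D(\mathbf b,t)$ are thus disjoint, and $\nu^k(D(\mathbf b,t))\to\mu^*(D(\mathbf b,t))=\rho(t)$. Consequently the event $D=\bigcap_{\mathbf b}\bigcup_tD(\mathbf b,t)$ satisfies $\nu^k(D)\to1$.

Suppose $\mathbf b$ and $\mathbf b'$ differ only at some $X\in\mathbf N$, and $f\in D(\mathbf b,t)\cap D(\mathbf b',t')$. Since $X$ is not a parent of $T_{X,t}$, we have $f_{T_{X,t}}(\bar{\mathbf b})=f_{T_{X,t}}(\bar{\mathbf b}')$. Then (4) forces $t=t'$.

Now fix $\mathbf h$ and one extension $\mathbf b$ of it. Every other extension $\mathbf b'$ is reached by changing members of $\mathbf N$ one at a time. So each $f\in D\cap D(\mathbf b,t)$ lies in $D(\mathbf b',t)$ for all such $\mathbf b'$, and hence has $\sigma^{\mathbf h}(f)=\sigma^{\mathbf h}(t)$. The events $D\cap D(\mathbf b,t)$ are disjoint, and their probabilities tend to the numbers $\rho(t)$, which sum to $1$. The law of $\sigma^{\mathbf h}$ under $\nu^k$ therefore converges to its law under $\rho$, as required.

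We turn to goodness. The event $Z$ is the intersection of finitely many conditions $f_V(\mathbf p)=0$. Each is a consistent conjunction with $\mu^*$-probability $1$. So $\nu^k(Z)\to1$, and

$$\ell^k:=L\big(\nu^k(\cdot\mid Z)_{\mathbf B}\big)\to L\rho.$$

Let $J$ be a linear right inverse of $L$, defined on the image of $L$, and put $\rho^k=\rho+J(\ell^k-L\rho)$. Then $L\rho^k=\ell^k$, so $\rho^k$ has total mass $1$. Since $\rho^k\to\rho$, it is strictly positive for large $k$. It then witnesses that $\nu^k$ is $\mathbf B$-good. ∎

*Full proof of Lemma 5.* Let $\lambda=\nu(\cdot\mid Z)$, and take a strictly positive $\rho\in\mathfrak P(\mathsf F_{\mathbf B})$ with $L\rho=L\lambda_{\mathbf B}$. Fix $t\in\mathsf F_{\mathbf B}$. For each $\mathbf h\in\chi_{\mathbf H}$, the event $\{\sigma^{\mathbf h}=\sigma^{\mathbf h}(t)\}$ has $\lambda$-probability at least $\rho(t)>0$. Draw a unit $g^{\mathbf h}$ from $\lambda$ conditioned on this event, independently for the finitely many $\mathbf h$. Define a system $f$ by

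$$f_V(\mathbf v)=\begin{cases}t_V(\mathbf v),&V\in\mathbf B,\\ 0,&V\in\mathbf M,\\ g^{\mathbf h}_V(\mathbf v),&V\in\mathbf R\text{ and }\mathbf v\text{ extends }\mathbf h.\end{cases}$$

The last line defines a mechanism over $G$, because $\mathbf H\subseteq\mathbf{Pa}(V)$ for every $V\in\mathbf R$.

We check that $f$ is a unit. Fix $\alpha=(\mathbf W:=\mathbf w)$. A solution must agree with $\mathbf w$ and vanish on $\mathbf M\setminus\mathbf W$. Since $\mathbf B^+\subseteq\mathbf B\cup\mathbf M$, Lemma 1(b), applied to a unit of type $t$ and the set $\mathbf B\setminus\mathbf W$, leaves exactly one valuation $\mathbf c$ of $\mathbf B\cup\mathbf M$ that meets the requirements on these variables. Let $\mathbf h$ be its restriction to $\mathbf H$. The solutions of $f$ under $\alpha$ are then exactly the solutions of $g^{\mathbf h}$ under the finite intervention that imposes both $\mathbf c$ and $\mathbf w$. There is exactly one, since $g^{\mathbf h}$ is a unit.

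The unit $f$ depends continuously on $(g^{\mathbf h})_{\mathbf h}$. Let $K_t$ be its law, which is concentrated on type $t$.

If $\mathbf v$ extends $\mathbf h$, then almost surely

$$s^{\mathbf v}_{\mathbf S}(f)=s^{\mathbf v}_{\mathbf S}(g^{\mathbf h})\qquad\text{for every finite }\mathbf S.\tag{5}$$

For coordinates in $\mathbf B$, this holds because $t$ and $g^{\mathbf h}$ have the same $\mathbf h$-profile. For coordinates in $\mathbf M$, it holds because $g^{\mathbf h}\in Z$. For coordinates in $\mathbf R$, it holds by definition.

Now draw $t$ from any $\rho'\in\mathfrak P(\mathsf F_{\mathbf B})$ with $L\rho'=L\rho$. Then $\sigma^{\mathbf h}(t)$ has the law that $\sigma^{\mathbf h}$ has under $\lambda$. So each $g^{\mathbf h}$ has unconditional law $\lambda$. By (5) and Lemma 2(b), the model $\sum_t\rho'(t)K_t$ lies in the fiber of $\lambda$. As $\varpi_2$ is affine, the model

$$\nu[\rho']=\nu(Z)\sum_t\rho'(t)K_t+\nu(\,\cdot\setminus Z)$$

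lies in the fiber of $\nu$.

Finally, any $\eta\in\ker L$ has total mass zero, so $\rho+\delta\eta$ is a probability measure for small $\delta>0$. Take $\nu_0=\nu[\rho]$, $\nu_1=\nu[\rho+\delta\eta]$, and $\theta=\delta\,\nu(Z)$. ∎

*Proof of the claim in Remark 1.* Let $\mathbf V$ be infinite. Let $\mathfrak A_k$ consist of the points whose observational law gives probability less than $1/k$ to every value of some finite set of variables. This set is open. Given a model $\mu$, extend $\mu_{\mathbf B_n}$ by constant mechanisms whose values are independent fair coins. The resulting models project into every $\mathfrak A_k$ and converge to $\mu$. So each $\mathfrak A_k$ is thick.

Replace $\mathfrak G$ by the generic set $\mathfrak G\cap\bigcap_k\mathfrak A_k$. Every model over this set has an atomless observational law, and so is atomless. Restricting to atomless models therefore leaves its fibers unchanged. The set and its preimage remain dense $G_\delta$ sets in the restricted spaces, which contain them. ∎
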